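\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\la}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{THE GENERALIZED JOIN THE SHORTEST ORBIT QUEUE SYSTEM WITH MANY ORBITS: EXACT TAIL ASYMPTOTICS AND A CONTINUUM OF EXPONENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

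\begin{abstract}
We study a Markovian single-server retrial system with $d\ge2$ orbit queues and constant retrial rates. Every orbit has a \textit{dedicated} arrival stream, and any number of \textit{smart} streams send their blocked jobs to the shortest orbit of a prescribed set. We prove that the stationary probability of $n$ jobs in a tagged orbit, with the other orbit lengths fixed, is asymptotic to $Cn^{-\kappa}z^{-n}$. If no smart stream can reach the tagged orbit, this holds for all stable rates outside an explicit null set. Otherwise we assume, in addition, one explicit inequality for each smart stream that can reach it. The number $z$ solves a finite-dimensional convex program, and $\kappa$ is determined by a Brownian motion in a polyhedral cone built from the routing sets. For three orbits and one smart stream, $\kappa$ takes every value in $(3,\infty)$, and it can be irrational when all rates are integers. For $d$ orbits it can equal $(d-1)(d-\frac12)$. In these examples the marginal distribution of the tagged orbit has the same asymptotics.
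\end{abstract}

\section{Introduction}
The \textit{generalized join the shortest orbit queue} (GJSOQ) system was introduced by Dimitriou \cite{dim}. It has one server without waiting room and two orbits. Blocked jobs of two dedicated streams join their own orbits, and blocked jobs of a smart stream join the shorter orbit. Under a strong pooling condition, the shorter orbit is shown in \cite{dim} to have an exactly geometric tail, and geometric approximations are proposed along the axes. The tail behaviour in other regimes is left open.

In this work we ask how a single orbit overflows when the number of orbits is arbitrary. Two features of the model interact. The orbits are \textit{coupled}, because an empty orbit makes no retrials and leaves more server time to the others. The routing depends on the \textit{order} of the orbit lengths. From three orbits on, these two features produce power corrections to the geometric decay whose exponents vary continuously with the rates.

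\subsection{Related work}
The two-orbit system without smart traffic was solved by Avrachenkov, Nain and Yechiali \cite{any} through a boundary value problem; see \cite{amn} for its stability with general service times. The closest result to ours is due to Song, Liu and Zhao \cite{slz}. For that system they proved that the probability of $n$ jobs in one orbit, with the other fixed, is asymptotic to $Cn^{-\kappa}z^{-n}$ with $\kappa\in\{0,\frac12,\frac32\}$. The symmetric two-orbit system with only smart traffic was solved in \cite{dimsym}.

Without retrials, exact asymptotics for the generalized join the shortest queue model with two servers appear in \cite{fm1,lmz}. Kobayashi, Sakuma and Miyazawa \cite{ksm} proved geometric decay of the shortest of several identical queues fed by one smart stream. For nearest-neighbour reflected random walks in the quarter plane, the classification surveyed in \cite{zhao} gives the boundary probabilities one of four prefactors: $n$, $1$, $n^{-1/2}$ and $n^{-3/2}$. It rests on complex analysis that is specific to two dimensions.

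Irrational exponents are well known for random walks killed on leaving a cone; see Denisov and Wachtel \cite{dw}, and \cite{duw,ir2} for Green functions. Continuously varying exponents also occur in retrial queues whose retrial rate grows with the orbit length. We know of no earlier example for the stationary distribution of a queueing system with nearest-neighbour transitions and finitely many regions of spatial homogeneity, and of no exact asymptotics for a constant retrial rate system with three or more orbits.

\subsection{Contribution}
\paragraph{Fundamental contribution}
Theorem \ref{main} gives exact asymptotics along an axis, with a polynomial error term, for any number of orbits and any routing sets. It assumes stability and a regularity condition that fails only on a null set. If smart jobs can join the tagged orbit, it also assumes the inequality \eqref{smart}. The exponent is
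\[
\kappa=p+k/2,
\]
where $p$ is the degree of the positive harmonic function of an explicit $k$-dimensional cone. Corollaries \ref{three} and \ref{weyl} show that the exponents of the two-dimensional theory are only the first cases of a much larger family.

We use several known ideas. Censoring on the busy states is used in \cite{slz,dim}. Saturating one queue, twisting the chain and studying a Green function is the scheme of Foley and McDonald \cite{fm1,fm2}, who found the \textit{bridge} regime with its prefactor $n^{-3/2}$. Strong approximation and the splitting of a path into three parts follow \cite{dw}. The use of faces of the orthant goes back to the induced chains of \cite{fmm}; see also \cite{ir1}.

Two further steps are needed here. The first is a sharp enough moment bound on the boundary (Lemma \ref{mom}). The second is a local limit theorem for a walk that is modulated by an infinite chain and is only partly killed at the walls of a cone (Proposition \ref{llt}).

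\paragraph{Application oriented contribution}
In the relay network interpretation of \cite{dim}, the orbits are relay buffers. Our result describes the overflow of one buffer in the presence of any number of relays. It also shows that an arbitrarily small smart stream can change the power correction by a fixed amount (Remark \ref{jump}).

The paper is organized as follows. Section \ref{model} describes the model and Section \ref{stab} gives its stability condition. The main results are stated in Section \ref{results} and proved in Section \ref{proofs}, with the proofs of the auxiliary lemmas in the appendices. Section \ref{num} contains numerical examples.

\section{System model}\label{model}
There are $d\ge2$ orbits, indexed by $[d]=\{1,\dots,d\}$. For each nonempty $S\subseteq[d]$, jobs of type $S$ arrive as an independent Poisson process with rate $\lambda_S\geq0$. We call $S$ a \textit{stream} if $\lambda_S>0$, and a \textit{smart} stream if also $|S|\ge2$. Throughout, the dedicated rates $\lambda_i:=\lambda_{\{i\}}$ are positive.

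Service times are exponential with rate $\mu$. A job that finds the server idle enters service. Otherwise it joins a shortest orbit in $S$, ties being broken uniformly. A nonempty orbit $i$ retries at rate $\alpha_i>0$, and a retrial succeeds if the server is idle. Put
\[
\lambda=\sum_S\lambda_S,\qquad \lambda(A)=\sum_{S\subseteq A}\lambda_S,\qquad \alpha(A)=\sum_{i\in A}\alpha_i,\qquad \alpha_0=\lambda .
\]
Let $N(t)=(N_1(t),\dots,N_d(t))$ be the vector of orbit lengths, and let $I(t)$ be $1$ if the server is busy and $0$ otherwise. We write $(N,I)$ for the stationary version. For a vector $x$ of orbit lengths, $|x|=\sum x_i$, $\supp x=\{i:x_i>0\}$ and $w^x=\prod w_i^{x_i}$.

All results are invariant under a change of time unit, and in the proofs we take $\lambda+\mu=1$. Censoring on the busy states and uniformizing gives a chain $X_t$ on $\N^d$ with the following kernel $P$. From state $x$:
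\begin{itemize}
\item with probability $\lambda_S$, a job is added to a shortest orbit in $S$;
\item with probability $\mu\alpha_i/(\alpha_0+\alpha(\supp x))$, a job is removed from orbit $i\in\supp x$;
\item otherwise the state does not change.
\end{itemize}
Idle periods have mean at most $1/\lambda$, so $(N(t),I(t))$ is positive recurrent if and only if $P$ is. In that case let $\pi$ be the stationary law of $P$. Flow balance gives $\Pp(I=1)=\lambda/\mu$, and the balance equations at the idle states give
\begin{equation}\label{idle}
\Pp(N=x,I=1)=\frac{\lambda}{\mu}\pi(x),\qquad \Pp(N=x,I=0)=\frac{\lambda\,\pi(x)}{\lambda+\alpha(\supp x)} .
\end{equation}

\section{On the stability condition}\label{stab}
We need the following lemma both for $P$ and for a twisted subsystem, so we let $\alpha_0$ be a free parameter in it.

\begin{lemma}\label{drift}
Consider the kernel $P$ with arbitrary $\alpha_0>0$ and $\lambda+\mu\le1$. It is positive recurrent if and only if
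\begin{equation}\label{st}
\alpha_0\,\lambda(A)<(\mu-\lambda)\,\alpha(A)\qquad\text{for every nonempty }A\subseteq[d].
\end{equation}
In that case $\sum_x\pi(x)e^{\eta|x|}<\infty$ for some $\eta>0$. Moreover, there are $T_0,\varepsilon,C>0$ such that, for every multiple $T$ of $T_0$,
\[
\E_x|X_T|\le|x|+C\ \text{ for all }x,\qquad \E_x|X_T|\le|x|-\varepsilon T\ \text{ for all but finitely many }x.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Thus the retrial system is stable exactly when \eqref{st} holds with $\alpha_0=\lambda$. For $d=2$ this reads $f_1<0$, $f_2<0$, $\rho<1$ in the notation of \cite{dim}. We assume stability from now on.

\section{Main results}\label{results}
\subsection{The decay rate and the cone}
We tag orbit $1$ and put $J=\{2,\dots,d\}$. Let $w\in(0,\infty)^d$ and $w_0=1$. For a stream $S\neq\{1\}$ put
\[
w_S=\max_{j\in S\setminus\{1\}}w_j,\qquad S^\circ=\{j\in S\setminus\{1\}:w_j=w_S\}.
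\]
For $S=\{1\}$ put $w_S=w_1$ and $S^\circ=\{1\}$. Define
\begin{equation}\label{H}
\begin{gathered}
g_F(w)=\frac{\lambda+\alpha_1/w_1+\sum_{j\in F}\alpha_j/w_j}{\lambda+\alpha_1+\alpha(F)},\qquad g(w)=\max_{F\subseteq J}g_F(w),\\
H(w)=\sum_S\lambda_S(w_S-1)+\mu\,(g(w)-1).
\end{gathered}
\end{equation}
The function $H$ is convex in $\log w$.

\begin{lemma}\label{kkt}
The set $\{H\le0\}$ has a unique point with largest first coordinate. Call it $w$, and put $z=w_1$ and $G=1/g(w)$. Then $z>1$, $H(w)=0$, and $w_j\le G$ for $j\in J$.

Moreover, there are a number $\iota>0$, numbers $s_j\in(0,1]$ with $s_j=1$ when $w_j<G$, and splittings $\lambda_S=\sum_{j\in S^\circ}\lambda_{S,j}$ into nonnegative terms, with the following property. With $\lambda_j^*=\sum_S\lambda_{S,j}$ and $s_0=s_1=1$,
\begin{equation}\label{kk}
\lambda_j^*w_j^2=\iota s_j\alpha_j\ \ (j\in J),\qquad \mu=\iota\sum_{i=0}^ds_i\alpha_i,\qquad v:=\lambda_1z-\frac{\iota\alpha_1}{z}>0 .
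\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

From now on $w$ denotes this point. Put
\[
\begin{gathered}
D=\{j\in J:w_j=G\},\qquad E=J\setminus D,\\
\bar\alpha=\lambda+\alpha_1+\alpha(E),\qquad \lambda^\circ(A)=\sum_{S:\,S^\circ\subseteq A}\lambda_S\quad(A\subseteq J).
\end{gathered}
\]
Link two orbits of $E$ if they belong to a common set $S^\circ$. The connected components are called \textit{pools}, and $k$ denotes their number. The vector $w$ has a constant value $w_B$ on each pool $B$. Summing \eqref{kk} over $D$ and over a pool gives
\begin{equation}\label{iota}
\iota=\frac{\mu-G^2\lambda^\circ(D)}{\bar\alpha},\qquad \beta_B:=\lambda^\circ(B)\,w_B=\frac{\iota\,\alpha(B)}{w_B}.
\end{equation}
We call the rates \textit{regular} if
\begin{align}
G^2\lambda^\circ(A)&<\iota\,\alpha(A)&&\text{for all nonempty }A\subseteq D,\label{R1}\\
w_B^2\,\lambda^\circ(A)&<\iota\,\alpha(A)&&\text{for all pools $B$ and all nonempty }A\subsetneq B.\label{R2}
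\end{align}

\begin{lemma}\label{gen}
The weak forms of \eqref{R1} and \eqref{R2} always hold. For any fixed family of streams, the stable rates that are not regular form a Lebesgue null set.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

For distinct pools, write $B\prec B'$ if some stream $S$ has $S^\circ\subseteq B$ and $S\cap B'\ne\emptyset$. This implies $w_B>w_{B'}$. Hence the convex cone
\[
K=\{\xi\in(0,\infty)^k:\ \xi_B<\xi_{B'}\text{ whenever }B\prec B'\}
\]
is open and nonempty. Define the positive definite matrix
\begin{equation}\label{Gamma}
\Gamma_{BB'}=\frac1{|B||B'|}\Big(\beta_B1_{\{B=B'\}}+\frac{G^3\lambda^\circ(D)}{(\bar\alpha\iota)^2}\,\beta_B\beta_{B'}\Big).
\end{equation}
For $k\geq1$, let $u$ be the positive homogeneous solution of $\sum\Gamma_{BB'}\partial_B\partial_{B'}u=0$ in $K$ that vanishes on $\partial K$. Let $p\geq 1$ be its degree, and put $\kappa=p+k/2$. For $k=0$ put $\kappa=0$. Explicitly, $\kappa=3/2$ for $k=1$, and
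\[
\kappa=1+\sqrt{\Lambda+(k/2-1)^2}\qquad(k\ge2),
\]
where $\Lambda$ is the first Dirichlet eigenvalue of the intersection of $\Gamma^{-1/2}K$ with the unit sphere.

\subsection{Exact tail asymptotics}
Let $\mathcal S_1$ be the set of smart streams that contain orbit $1$. Put $\zeta=1$ if $\mathcal S_1$ is empty, and otherwise
\[
\zeta=\max\Big\{1,\ \min\Big\{\frac{\iota\alpha_1}{\lambda_1},\ \min_{S\in\mathcal S_1}w_S^2\Big\}\Big\}.
\]

\begin{theorem}\label{main}
Suppose that the system is stable, that the rates are regular, and that
\begin{equation}\label{smart}
z<\zeta\prod_{j\in S\setminus\{1\}}\max\{w_j,w_j^{-1}\}\qquad\text{for every }S\in\mathcal S_1 .
\end{equation}
Then there is $\delta_1>0$ such that, for every $y\in\N^J$ and $i\in\{0,1\}$, as $n\to\infty$,
\[
\Pp\big(N_1=n,\ (N_2,\dots,N_d)=y,\ I=i\big)=C_i(y)\,n^{-\kappa}z^{-n}\big(1+O(n^{-\delta_1})\big),
\]
with $0<C_i(y)<\infty$. If moreover $w_j>1$ for all $j\in J$, then
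\[
\Pp(N_1=n)=C\,n^{-\kappa}z^{-n}\big(1+O(n^{-\delta_1})\big),\qquad 0<C<\infty .
\]
\end{theorem}

Condition \eqref{smart} is void when no smart stream contains orbit $1$. The first assertion then covers almost all of the stability region. For $d=2$ without smart traffic it gives the exponents $0$ and $3/2$ of \cite{slz}. Their exponent $1/2$ occurs when \eqref{R1} is an equality.

\begin{remark}
The following picture guides the proof. Orbit $1$ grows more easily when the other orbits are nonempty, since they then compete with it for the server. During its growth, the orbits in $D$ stay short. The orbits of a pool move together, on the scale $\sqrt n$. A penalty is paid whenever an orbit in a pool is empty, and whenever a smart job joins an orbit outside $S^\circ$. These penalties confine the pool levels to $K$, and $n^{-\kappa}$ is the probability of an excursion of length $n$ in this cone.
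\end{remark}

\subsection{A continuum of exponents}
Consider the model of \cite{dim} with a third orbit. There are dedicated rates $\lambda_1,\lambda_2,\lambda_3$ and one smart stream $\{1,2,3\}$ with rate $\lambda_0>0$. Put
\[
\mu_i=\frac{\mu\alpha_i}{\lambda+\alpha_1+\alpha_2+\alpha_3},\qquad w_2=\sqrt{\frac{\mu_2}{\lambda_0+\lambda_2}},\qquad w_3=\sqrt{\frac{\mu_3}{\lambda_3}},
\]
and let $z$ be the larger root of
\begin{equation}\label{root}
\lambda_1z+\frac{\mu_1}{z}=\lambda_1+\mu_1+\big(\sqrt{\mu_2}-\sqrt{\lambda_0+\lambda_2}\big)^2+\big(\sqrt{\mu_3}-\sqrt{\lambda_3}\big)^2 .
\end{equation}

\begin{corollary}\label{three}
Suppose that this system is stable and that
\begin{equation}\label{c3}
1<w_3<w_2<\frac{\lambda+\alpha_1+\alpha_2+\alpha_3}{\lambda+\frac{\alpha_1}{z}+\frac{\alpha_2}{w_2}+\frac{\alpha_3}{w_3}},\qquad z<w_2w_3\min\Big\{\frac{\mu_1}{\lambda_1},w_2^2\Big\}.
\end{equation}
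Then $\Pp(N_1=n)\sim Cn^{-\kappa}z^{-n}$, where
\[
\kappa=1+\frac{\pi}{\vartheta},\qquad \vartheta=\arctan\Big[\Big(\frac{\lambda_3\alpha_3}{(\lambda_0+\lambda_2)\alpha_2}\Big)^{1/4}\Big].
\]
These conditions define an open set of rates, on which $\kappa$ takes every value in $(3,\infty)$.
\end{corollary}

\begin{corollary}\label{weyl}
For each $d\ge2$ there is a stable system, with smart streams $\{j,j+1\}$ for $2\le j<d$, in which $\Pp(N_1=n)\sim Cn^{-(d-1)(d-1/2)}z^{-n}$.
\end{corollary}

\begin{remark}\label{jump}
If \eqref{c3} holds with $\lambda_0=0$, then $K$ is the quadrant and Theorem \ref{main} gives $\kappa=3$. As $\lambda_0\downarrow0$, the exponent of Corollary \ref{three} tends to a limit strictly larger than $3$.
\end{remark}

\section{Proofs of main results}\label{proofs}
Constants $c,C,M$ depend only on the rates and may change from line to line. A quantity is \textit{negligible} if it is $O(t^{-M})$ for every $M$, uniformly in the states involved. We write $f\lesssim f'$ if $f\le C(\log t)^Cf'$.

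\subsection{The twisted chain and the free chain}
Write states as $x=(x_1,y)$. Let $P^\infty$ be the kernel on $\Z\times\N^J$ obtained from $P$ by treating orbit $1$ as always nonempty and deleting it from every smart stream. Then $P(x,\cdot)=P^\infty(x,\cdot)$ for all $x\in\N^d$ outside
\[
\Delta=\Big\{x\in\N^d:\ x_1=0,\text{ or }x_1\le\min_{j\in S\setminus\{1\}}x_j\text{ for some }S\in\mathcal S_1\Big\}.
\]

\begin{lemma}\label{mom}
Under \eqref{smart}, $\sum_{x\in\Delta}\pi(x)\,w^x(1+|x|)^M<\infty$ for every $M$.
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

The \textit{twisted chain} has kernel $\widehat P(x,x')=P^\infty(x,x')\,w^{x'-x}$. Its row sums are at most $1+H(w)=1$, and we interpret the missing mass as killing.

Call a state \textit{good} if $y_j>0$ for all $j\in E$ and if, for every stream $S\ne\{1\}$, all the shortest orbits of $S\setminus\{1\}$ lie in $S^\circ$. Call it \textit{bad} otherwise. The sets $F$ that attain the maximum in \eqref{H} are those with $E\subseteq F\subseteq J$. Hence the row sum equals $1$ at good states, and it is at most some fixed $\varrho<1$ at bad states.

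At good states the twisted chain moves like the following \textit{free chain} on $\Z\times\Z^E\times\N^D$. With probability $\lambda_Sw_S$, a job joins a shortest orbit of $S^\circ$. With probability $\iota(y_D)\alpha_i/w_i$, a job leaves orbit $i\in\{1\}\cup E\cup\supp y_D$, where
\[
\iota(y_D)=\frac{\mu}{\bar\alpha+\alpha(\supp y_D)} .
\]
With the remaining probability $\iota(y_D)\lambda$, the state does not change. Put $Y_B=\sum_{j\in B}y_j$. By \eqref{iota}, the mean one-step increments in the free chain are
\begin{equation}\label{inc}
|y_D|:\ \frac{\bar\alpha}{G}\big(\iota(y_D)-\iota\big),\qquad Y_B:\ \frac{\beta_B}{\iota}\big(\iota-\iota(y_D)\big),\qquad x_1:\ \lambda_1z-\iota(y_D)\frac{\alpha_1}{z}.
\end{equation}

\subsection{Regeneration and coupling}
Let $\mathcal L$ be the set of vectors $y$ that vanish on $D$ and are constant on each pool. A state $(x_1,y)$ with $y\in\mathcal L$ is written $\bx=(\xi,\ell)$, where $\xi$ is the vector of pool levels and $\ell=x_1$. Such a state is bad if $\xi\notin K$. If $\dist(\xi,K^c)\ge Cm$, then every state within $m$ steps of it is good.

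\begin{lemma}\label{ret}
Let $\tau\ge1$ be the first time at which $y\in\mathcal L$ or the chain is killed. For both the twisted and the free chain, $\Pp_y(\tau>t)\le Ce^{C|y|-ct}$. For $y\in\mathcal L$ the term $C|y|$ can be omitted.
\end{lemma}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

A \textit{cycle} is the part of a path between consecutive visits to $\mathcal L$. The increments of $(\xi,\ell)$ over the free cycles are i.i.d., with a law $q$ on $\Z^{k+1}$ that has exponential moments. The support of $q$ contains $0$ and the unit vectors: use a null step, or one dedicated arrival to each orbit of a pool, or one to orbit $1$. So $q$ is strongly aperiodic and has a nondegenerate covariance matrix.

By \eqref{inc}, the mean of $\iota(y_D)$ in the stationary regime of $y_D$ is $\iota$. Also by \eqref{inc}, $Y_B+\beta_BG|y_D|/(\bar\alpha\iota)$ is a martingale, and its increment over a cycle is $|B|$ times that of $\xi_B$. Only one orbit changes at each step. In the stationary regime, $Y_B$ changes with probability $2\beta_B$ and $|y_D|$ changes with probability $2G\lambda^\circ(D)$. Optional stopping therefore shows that $q$ has mean
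\[
\bm=(0,\bar v),\qquad \bar v=v\,\E\tau>0,
\]
and that its $\xi$-marginal has covariance $2(\E\tau)\Gamma$.

Let $Z_n=(\xi_n,\ell_n)$ be the twisted chain observed at its visits to $\mathcal L$, and let $Q$ be its substochastic kernel. It is invariant under translations of $\ell$. Fix $e\in K$ with $\dist(e,K^c)\ge1$, identify it with $(e,0)$, and put $R=(\log t)^5$. When $k=0$ there is no killing, and statements about $K$ are void.

We use Zaitsev's theorem \cite{zai}. A random walk $U$ whose steps have exponential moments can be coupled with a Brownian motion $W$ of the same mean and covariance so that
\[
\Pp\Big(\max_{n\le t}|U_n-W_n|>C\log t+x\Big)\le Ce^{-cx}.
\]

\begin{lemma}\label{coup}
For large $t$, the chain $Z$ can be coupled with a walk $U$ of step law $q$ and a Brownian motion $W$, both started at $Z_0$, so that outside a negligible event the following hold.
\begin{enumerate}
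\item[(i)] The first $t$ twisted and free cycles last at most $\log^2t$ steps each. For $n\le t$, the $n$th increments of $Z$ and $U$ agree whenever $\dist(\xi_{n-1},K^c)\ge C\log^2t$.
\item[(ii)] $|Z_n-W_n|\le R$ for every $n\le t$ at which $Z$ is alive.
\item[(iii)] If $Z$ is alive at time $t$, then $W$ stays in $(K-Re)\times\mathbb R$ during $[0,t]$. If $W$ stays in $(K+Re)\times\mathbb R$ during $[0,t]$, then $Z$ is alive at time $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
At the start of each twisted cycle, launch a free cycle from the same state. Let the two agree until a bad state is reached. After the twisted chain is killed, use independent free cycles. The free increments are i.i.d.\ and define $U$, and Zaitsev's theorem supplies $W$. Lemma \ref{ret} gives (i).

The twisted chain survives $\log^2t$ steps from bad states with probability at most $C\varrho^{\log^2t}$, which is negligible. So at most $\log^2t+1$ of the increments differ, and $|Z_n-U_n|\le C\log^4t$. This gives (ii).

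For the same reason, at most $\log^2t+1$ of the points $\xi_n$ lie outside $K$. On survival, each $\xi_n$ is thus within $C\log^4t$ of $K$. The oscillation of $W$ on unit intervals is at most $\log t$ outside a negligible event, and the first part of (iii) follows. If $W$ stays in $(K+Re)\times\mathbb R$, then $U$ stays at distance at least $R/2$ from $K^c\times\mathbb R$. By (i) and induction, $Z_n=U_n$ for all $n\le t$.
\end{proof}

By (ii), outside an event of probability $O(m^{-M})$ for every $M$,
\begin{equation}\label{tail}
|Z_n-Z_0-n\bm|\le\sqrt m\,\log^2m\qquad\text{for all }n\le m\text{ at which $Z$ is alive}.
\end{equation}

\subsection{A local limit theorem}
Assume $k\ge1$, and extend $u$ by zero outside $K$. Since $K$ is convex, comparison with a supporting half-space and the interior gradient estimate give
\begin{equation}\label{lip}
|u(\xi)-u(\xi')|\le C|\xi-\xi'|\,(|\xi|+|\xi'|)^{p-1}.
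\end{equation}
Let $\mathfrak p^K_t$ be the transition density of the $\xi$-part of $W$, killed on leaving $K$. For a suitable normalization of $u$ and some $\delta\in(0,\frac18]$,
\begin{equation}\label{heat}
\begin{gathered}
\mathfrak p^K_t(\xi,\xi')\le Ct^{-\kappa}|\xi|^p|\xi'|^p,\\
|\mathfrak p^K_t(\xi,\xi')-t^{-\kappa}u(\xi)u(\xi')|\le Ct^{-\kappa}|\xi|^p|\xi'|^p\Big(\frac{|\xi|+|\xi'|}{\sqrt t}\Big)^{\delta}.
\end{gathered}
\end{equation}
For $k=1$ this follows from the reflection principle. For $k\ge2$, reduce to $t=1$ and to identity covariance. By \cite[Lemma 1]{bs}, in polar coordinates the density is
\[
(rr')^{1-k/2}e^{-(r^2+r'^2)/2}\sum_{j\ge1}I_{\nu_j}(rr')\,m_j(\theta)\,m_j(\theta'),\qquad \nu_j=\sqrt{\Lambda_j+(k/2-1)^2},
\]
where $(\Lambda_j,m_j)$ are the Dirichlet eigenpairs of the spherical section. Here $\nu_1=\kappa-1<\nu_2$, and $\sum_j\|m_j\|_\infty^2/\int_0^\infty s^{\nu_j}e^{-s}ds<\infty$ by the standard polynomial bounds on eigenfunctions and eigenvalue counts. For $rr'\le1$, expanding the Bessel functions gives \eqref{heat}. For $rr'>1$ it follows from the boundedness of the free density.

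Regress the last coordinate of $W$ on the others. The density of $W$ killed outside $K\times\mathbb R$ is then
\[
\mathfrak p_t(\bx,\bx')=\mathfrak p^K_t(\xi,\xi')\,\varphi_t\big(\ell'-\ell-\bar vt-\chi\cdot(\xi'-\xi)\big),
\]
where $\chi$ is a fixed vector and $\varphi_t$ is a centred Gaussian density with variance proportional to $t$. Put $\la\bx=1+|\xi|$ and
\[
\begin{gathered}
\Phi_t(\bx,\bx')=t^{-\kappa}u(\xi)u(\xi')\,\varphi_t(\ell'-\ell-\bar vt),\qquad \Theta_t=t^{-\kappa-1/2}\la\bx^p\la{\bx'}^p,\\
\epsilon_t=\la\bx^{-\delta}+\la{\bx'}^{-\delta}+\big((\la\bx+\la{\bx'})/\sqrt t\big)^\delta .
\end{gathered}
\]

\begin{lemma}\label{lc}
Uniformly in $\bx,\bx'$, we have $Q^t(\bx,\bx')\lesssim\Theta_t$ and $|Q^t(\bx,\bx')-\Phi_t(\bx,\bx')|\lesssim\Theta_t\epsilon_t$.
\end{lemma}
\begin{proof}
Put $\mathfrak p^\pm_s(\bx,\bb)=\mathfrak p_s(\bx\pm Re,\bb\pm Re)$. Let $0\le\psi\le1$ be a function on the lattice. Suppose that $0\le\psi_-(\bb)\le\psi(\ba)\le\psi_+(\bb)$ whenever $|\ba-\bb|\le R$. By Lemma \ref{coup}, for $t/2\le s\le t$ and up to negligible errors,
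\begin{equation}\label{sand}
\int\mathfrak p^-_s(\bx,\bb)\psi_-(\bb)\,d\bb\ \le\ \sum_\ba Q^s(\bx,\ba)\psi(\ba)\ \le\ \int\mathfrak p^+_s(\bx,\bb)\psi_+(\bb)\,d\bb .
\end{equation}
Taking $\psi=1_{\{\bx'\}}$ and using \eqref{heat} gives the first bound.

The first bound implies the second unless $\la\bx+\la{\bx'}\le\sqrt t$ and $\la{\bx'}\ge R^9$, so assume both. Put $r=\lfloor\la{\bx'}^{1/4}\rfloor\ge R^2$. From \eqref{lip}, \eqref{heat} and the bounds $|\varphi_t'|+|\partial_t\varphi_t|\le C/t$ we get
\begin{equation}\label{pert}
|\mathfrak p_s^\pm(\bx,\bb)-\Phi_t(\bx,\bx')|\lesssim\Theta_t\epsilon_t\qquad\text{if }t-r\le s\le t\text{ and }|\bb-\bx'|\le CRr .
\end{equation}

Suppose first that $\dist(\xi',K^c)\le\la{\bx'}^{1/2}$. Then $u(\xi')\le C\la{\bx'}^{p-1/2}$, so $\Phi_t\lesssim\Theta_t\epsilon_t$. By \eqref{sand} with $\psi=1_{\{\bx'\}}$ and by \eqref{pert}, the same bound holds for $Q^t(\bx,\bx')$.

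Suppose now that $\dist(\xi',K^c)>\la{\bx'}^{1/2}\ge r^2$. Apply Lemma \ref{coup}(i) from an arbitrary starting point $\ba$. If either $Z_r$ or $U_r$ equals $\bx'$, then $\ba$ is within $r\log^2t$ of $\bx'$. Both paths then stay far from $K^c$, and so they coincide. Hence $Q^r(\ba,\bx')-q^{*r}(\bx'-\ba)$ is negligible. Up to a negligible error,
\[
Q^t(\bx,\bx')=\sum_\ba Q^{t-r}(\bx,\ba)\,q^{*r}(\bx'-\ba).
\]
Let $\mathfrak g_r$ be the Gaussian density with the mean and covariance of $q^{*r}$. The local limit theorem \cite[Section 22]{br} gives $\sup|q^{*r}-\mathfrak g_r|\le Cr^{-(k+2)/2}$. By Bernstein's inequality, $q^{*r}$ is negligible at distance more than $R\sqrt r$ from $r\bm$. Up to negligible errors we may therefore apply \eqref{sand} with $s=t-r$, $\psi(\ba)=q^{*r}(\bx'-\ba)$ and
\[
\psi_\pm(\bb)=\big(\mathfrak g_r(\bx'-\bb)\pm CRr^{-(k+2)/2}\big)^+\,1_{\{|\bx'-\bb-r\bm|\le2R\sqrt r\}} .
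\]
These functions satisfy $|\int\psi_\pm-1|\lesssim r^{-1/2}\le C\la{\bx'}^{-\delta}$, and \eqref{pert} holds on their support. This proves the second bound.
\end{proof}

Lemma \ref{lc} is sharp only when both endpoints are far from the apex. The next result removes this restriction.

\begin{proposition}\label{llt}
Put $\Pi=\la\bx\la{\bx'}$. There are $M$ and numbers $0\le\mathsf c(\xi,\xi')\le C\Pi^M$ such that, for all $t\ge1$,
\[
\big|Q^t(\bx,\bx')-\mathsf c(\xi,\xi')\,t^{-\kappa}\varphi_t(\ell'-\ell-\bar vt)\big|\le C\Pi^Mt^{-\kappa-1/2-\delta/10}.
\]
Moreover, $\mathsf c(\xi,\xi)>0$ for some $\xi$.
\end{proposition}
\begin{proof}
Let $t$ be large and let $s$ be an integer with $t^{1/4}\le s\le t^{1/2}$. Write $Q^t=Q^sQ^{t-2s}Q^s$, with intermediate points $\ba$ and $\ba'$. By \eqref{tail}, we may restrict these points, at a negligible cost, to the windows
\[
|\ba-\bx-s\bm|\le\sqrt s\log^2s,\qquad|\bx'-\ba'-s\bm|\le\sqrt s\log^2s .
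\]
All sums below are over these windows. Each window has $\lesssim s^{(k+1)/2}$ points, and $\la\ba,\la{\ba'}\lesssim\Pi\sqrt s$ in them. The first bound of Lemma \ref{lc} gives, for $0\le\theta\le p$,
\begin{equation}\label{msum}
\sum_\ba Q^s(\bx,\ba)\la\ba^\theta+\sum_{\ba'}\la{\ba'}^\theta Q^s(\ba',\bx')\lesssim\Pi^Ms^{(\theta-p)/2}.
\end{equation}

Replace $Q^{t-2s}(\ba,\ba')$ by $\Phi_{t-2s}(\ba,\ba')$. By Lemma \ref{lc} and \eqref{msum}, the total error is
\[
\lesssim\Pi^Mt^{-\kappa-1/2}\big(s^{-\delta/2}+(s/t)^{\delta/2}\big).
\]
In $\Phi_{t-2s}(\ba,\ba')$, the argument of $\varphi$ differs from $\ell'-\ell-\bar vt$ by $\lesssim\sqrt s$. Replacing that argument, and replacing $t-2s$ by $t$, costs $\lesssim\Pi^Mt^{-\kappa-1/2}(s/t)^{1/2}$. Consequently
\begin{equation}\label{cs}
\big|Q^t(\bx,\bx')-\mathsf c_s\,t^{-\kappa}\varphi_t(\ell'-\ell-\bar vt)\big|\le C\Pi^Mt^{-\kappa-1/2-\delta/10},
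\end{equation}
where, with $u$ evaluated at the $\xi$-part of its argument,
\[
\mathsf c_s=\Big(\sum_\ba Q^s(\bx,\ba)u(\ba)\Big)\Big(\sum_{\ba'}u(\ba')Q^s(\ba',\bx')\Big).
\]

The number $\mathsf c_s$ depends only on $s,\xi,\xi'$, while $Q^t$ does not depend on $s$. Take $t=s^4$ and $\ell'-\ell=\lfloor\bar vt\rfloor$. Comparing \eqref{cs} for $s$ and for $s'\in[s,s^2]$ gives $|\mathsf c_s-\mathsf c_{s'}|\le C\Pi^Ms^{-2\delta/5}$. Iterating along $s,s^2,s^4,\dots$ shows that $\mathsf c_s$ converges to a limit $\mathsf c(\xi,\xi')$ at this rate. By \eqref{msum} at a fixed $s$, the limit is at most $C\Pi^M$. Substituting it in \eqref{cs} proves the estimate.

For positivity, let $\xi=\xi'$ be a lattice point nearest to $me$. Let $t=m^{M'}$ and $\ell'-\ell=\lfloor\bar vt\rfloor$, where $M'>4$ is fixed so that $\Pi^Mt^{-\delta/10}\to0$ as $m\to\infty$. Comparing the estimate just proved with Lemma \ref{lc} gives $\mathsf c(\xi,\xi)=u(\xi)^2+o(m^{2p})$. This is positive for large $m$, since $u(\xi)\sim u(e)m^p$.
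\end{proof}

For $k=0$ we have $Q^t=q^{*t}$. Proposition \ref{llt} then holds with $\kappa=0$ and $\mathsf c=1$, by the ordinary local limit theorem.

\subsection{The Green function}
Put $\delta_1=\delta/20$. We say that a function $f$ on $\Z$ has \textit{tail constant} $c$ and \textit{size} at most $\mathsf N$ if $|c|\le\mathsf N$ and
\[
|f(n)-c\,n^{-\kappa}1_{\{n\ge1\}}|\le\mathsf N(1+|n|)^{-\kappa-\delta_1}\qquad(n\in\Z).
\]
A translation by $m$ keeps the tail constant and multiplies the size by at most $C(1+|m|)^{\kappa+1}$. If the sizes are summable, tail constants add. Let $\mathcal G=\sum_{t\ge0}\widehat P^t$.

\begin{proposition}\label{green}
The function $n\mapsto\mathcal G((0,y),(n,y'))$ has a tail constant $\mathsf c^*(y,y')$ and size at most $C(1+|y|+|y'|)^M$. There is $y_0\in\mathcal L$ with $\mathsf c^*(y_0,y_0)>0$.
\end{proposition}
\begin{proof}
For $y,y'\in\mathcal L$ the function is $\sum_tQ^t((\xi,0),(\xi',n))$. Apply \eqref{tail} with $m=t+|n|$. It shows that the whole sum is $O((1+|n|)^{-M})$ for every $M$ when $n\le0$. For $n>0$ it gives the same bound for the terms with $|n-\bar vt|>\sqrt n\log^3n$. Over the remaining $t$, a Riemann sum gives
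\[
\sum_tt^{-\kappa}\varphi_t(n-\bar vt)=\bar v^{\kappa-1}n^{-\kappa}\big(1+O(n^{-1/3})\big).
\]
By Proposition \ref{llt}, the claim holds with $\mathsf c^*=\bar v^{\kappa-1}\mathsf c$.

For general $y,y'$, decompose each path at its first and last visits to $\mathcal L$. By Lemma \ref{ret}, every moment of the duration of the initial part is bounded by a polynomial in $|y|$. The same bound shows that paths avoiding $\mathcal L$ have tail constant $0$ and polynomial size.

A final part of duration $s$ starts within distance $s$ of its endpoint, so there are at most $C(1+s)^{k+1}$ possible starting points. From each of them it has probability at most $Ce^{-cs}$. The function is therefore a sum of translates of functions already treated, and the weighted sum of their sizes is polynomial in $|y|+|y'|$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Extend $\pi$ by zero to $\Z\times\N^J$, and put
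\[
\nu=\pi-\pi P^\infty=\sum_{x\in\Delta}\pi(x)\,(P-P^\infty)(x,\cdot).
\]
By Lemma \ref{mom}, $\sum_x|\nu(x)|w^x(1+|x_1|+|y|)^M<\infty$ for every $M$. Since $\mathcal G$ is finite, $(P^\infty)^T(x,x')=w^{x-x'}\widehat P^T(x,x')\to0$. Letting $T\to\infty$ in $\pi=\sum_{t<T}\nu(P^\infty)^t+\pi(P^\infty)^T$ gives, by dominated convergence,
\[
\pi(x')\,w^{x'}=\sum_x\nu(x)\,w^x\,\mathcal G(x,x').
\]
Proposition \ref{green} now yields, uniformly in $y$,
\begin{equation}\label{fin}
\pi(n,y)\,z^n\prod_{j\in J}w_j^{y_j}=\mathsf C(y)\,n^{-\kappa}+O\big((1+|y|)^Mn^{-\kappa-\delta_1}\big),
\end{equation}
with $0\le\mathsf C(y)\le C(1+|y|)^M$.

Since $\nu$ is a signed measure, we must still show that $\mathsf C(y)>0$. Let $x^{(m)}=(m,y_0)$ with $m$ large. Let $\mathcal G^\Delta$ be the Green function of the twisted chain killed on entering $\Delta$. The ratio $\pi(x')/\pi(x^{(m)})$ is the mean number of visits to $x'$ during a $P$-excursion from $x^{(m)}$. Counting only the visits made before entering $\Delta$ gives
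\begin{equation}\label{low}
\pi(x')\,w^{x'}\ge\pi(x^{(m)})\,w^{x^{(m)}}\,\frac{\mathcal G^\Delta(x^{(m)},x')}{\mathcal G^\Delta(x^{(m)},x^{(m)})} .
\end{equation}
Let $\nu_m$ be the defective law of the point at which the twisted chain from $x^{(m)}$ enters $\Delta$. Then
\begin{equation}\label{taboo}
\mathcal G^\Delta(x^{(m)},x')=\mathcal G(x^{(m)},x')-\sum_x\nu_m(x)\,\mathcal G(x,x').
\end{equation}

Entering $\Delta$ at step $t$ requires $x_1\le|y|$ at that step, and hence $t\ge m-|y_0|$. By Lemma \ref{coup}(i) and \eqref{tail}, outside a negligible event a chain that is alive at step $t$ has completed at least $t/\log^2t-1$ cycles. It then has $x_1\ge ct/\log^2t$ and $|y|\lesssim\sqrt t$. So entrance at step $t$ has negligible probability, uniformly in $m$. It follows that $\sum_x\nu_m(x)(1+|x|)^M\to0$ as $m\to\infty$, for every $M$.

Take $x'=(n,y_0)$ in \eqref{taboo}. As a function of $n$, its tail constant tends to $\mathsf c^*(y_0,y_0)>0$ as $m\to\infty$. Fixing a large $m$ in \eqref{low} gives $\mathsf C(y_0)>0$. For any $y$, a fixed sequence of dedicated arrivals and departures leads from $(n,y_0)$ to $(n,y)$, with probability bounded below in $n$. Hence $\mathsf C(y)>0$.

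The first assertion follows from \eqref{fin} and \eqref{idle}. If all $w_j>1$, we may divide \eqref{fin} by $\prod w_j^{y_j}$, apply \eqref{idle} and sum over $y$. This gives the second assertion.\qed

\subsection{Proofs of Corollaries \ref{three} and \ref{weyl}}
\begin{proof}[Proof of Corollary \ref{three}]
By \eqref{c3}, near $(z,w_2,w_3)$ the maximum in \eqref{H} is attained only at $F=J$, and the smart stream has $S^\circ=\{2\}$. So $H$ is smooth there. It vanishes at this point by \eqref{root}, its derivatives in $w_2$ and $w_3$ vanish, and its derivative in $w_1$ is positive. By convexity, this is the point of Lemma \ref{kkt}.

We have $D=\emptyset$, and the pools are $\{2\}\prec\{3\}$. The rates are regular, and \eqref{smart} follows from \eqref{c3}. The cone is $K=\{0<\xi_2<\xi_3\}$, and $\Gamma$ is diagonal with entries $\beta_2=\sqrt{(\lambda_0+\lambda_2)\mu_2}$ and $\beta_3=\sqrt{\lambda_3\mu_3}$. Thus $\Gamma^{-1/2}K$ is a wedge of opening $\arctan\sqrt{\beta_3/\beta_2}=\vartheta$. This gives $p=\pi/\vartheta$ and $\kappa=p+1$.

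For $b,m>0$ take
\begin{equation}\label{fam}
\begin{gathered}
\lambda_0=\lambda_2=1,\quad\lambda_3=b,\quad\lambda_1=m+\tfrac{8+b}{10},\\
(\alpha_1,\alpha_2,\alpha_3)=(11m,18,4b),\quad\mu=\lambda+\alpha_1+\alpha_2+\alpha_3 .
\end{gathered}
\end{equation}
Then $\mu_i=\alpha_i$, $w_2=3$, $w_3=2$ and $z=11$. As $m\to\infty$, the upper bound for $w_2$ in \eqref{c3} tends to $6$, and $\mu_1/\lambda_1\to11$. So \eqref{c3} holds for large $m$. The system is then stable, because $\mu-\lambda>\lambda$ and $\lambda(A)<\alpha(A)$ for all nonempty $A$. Finally, $\vartheta=\arctan\sqrt{b/3}$ ranges over $(0,\pi/2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{weyl}]
Choose $3\ge w_2>\dots>w_d>1$ and put $\alpha_j=w_j$ for $j\in J$. Put $\lambda_j=\lambda_{\{j,j+1\}}=1/(2w_j)$ for $2\le j<d$, and $\lambda_d=1/w_d$. Finally, put
\[
\alpha_1=11m,\qquad\lambda_1=m+\tfrac1{10}\sum_{j\in J}(w_j+w_j^{-1}-2),\qquad\mu=\lambda+\alpha([d]).
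\]
As in the previous proof, for large $m$ the system is stable and $(11,w_2,\dots,w_d)$ is the point of Lemma \ref{kkt}, with $D=\emptyset$. The $k=d-1$ pools are singletons, $\Gamma$ is the identity, and $K=\{0<\xi_2<\dots<\xi_d\}$. The harmonic function $u=\prod_j\xi_j\prod_{i<j}(\xi_j^2-\xi_i^2)$ has degree $k^2$. Since $\mathcal S_1=\emptyset$, Theorem \ref{main} applies with $\kappa=k^2+k/2$.
\end{proof}

\section{Numerical examples}\label{num}
Take $b=2$ and $m=3$ in \eqref{fam}. The rates are the integers
\[
(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(1,4,1,2),\qquad(\alpha_1,\alpha_2,\alpha_3)=(33,18,8),\qquad\mu=67 .
\]
The system is stable, and \eqref{c3} reads $1<2<3<67/21$ and $11<99/2$. Here $\cos2\vartheta=1/5$, so
\[
\Pp(N_1=n)\sim C\,n^{-\kappa}\,11^{-n},\qquad\kappa=1+\frac{2\pi}{\arccos(1/5)}=5.588\ldots
\]
This exponent is irrational, because the only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$.

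With $m=10$, the hypotheses of Corollary \ref{three} hold in \eqref{fam} for all $0<b\le9$. The decay rate stays equal to $1/11$, while the exponent varies as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$b$&$1$&$2$&$3$&$9$\\\hline
$\kappa$&$7$&$5.588\ldots$&$5$&$4$\\\hline
\end{tabular}
\end{center}

\section{Conclusion and future work}
For regular rates that satisfy \eqref{smart}, we obtained the exact asymptotics of the GJSOQ system along an axis, for any number of orbits. The power correction is governed by a cone whose walls come from empty orbits and from the routing rule.

Three cases are not covered. When regularity fails, we expect some walls to become reflecting, which would lead to a mixed boundary problem. When \eqref{smart} fails, the tagged orbit may collect smart jobs for a long time before it grows alone, and the decay rate may differ from $1/z$. When some $w_j\le1$, our argument does not give the marginal distribution of $N_1$. We also have no closed form for the constants $C_i(y)$.

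\appendix

\section{Proof of Lemma \ref{drift}}\label{appA}
Extend $P$ to the compact space $\mathcal X=(\N\cup\{\infty\})^d$, with $\infty\pm1=\infty$. The extension is a Feller kernel. Let $\mathcal X_A$ be the set of states whose infinite coordinates are exactly those in $A$. Each $\mathcal X_A$ is invariant. Put
\[
\jmath(x)=\frac{\mu}{\alpha_0+\alpha(\supp x)},\qquad\mathfrak d(x)=\lambda-\jmath(x)\,\alpha(\supp x).
\]
The function $\mathfrak d$ is continuous, and at finite states it is the drift of $|x|$.

Take an invariant probability on $\mathcal X_A$, and let $\bar\jmath$ be the mean of $\jmath$ under it. The sum of the finite coordinates is stationary and has bounded increments, so its mean increment is zero. These coordinates receive jobs at rate $\lambda-\lambda(A)$, and so lose them at the same rate. Hence
\begin{equation}\label{flow}
\mu=\bar\jmath\,(\alpha_0+\alpha(A))+\lambda-\lambda(A).
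\end{equation}
The mean of $\mathfrak d$ is therefore
\[
\lambda(A)-\bar\jmath\,\alpha(A)=\frac{\alpha_0\lambda(A)-(\mu-\lambda)\alpha(A)}{\alpha_0+\alpha(A)} .
\]

Assume \eqref{st}. For some $\varepsilon>0$, the mean of $\mathfrak d$ is at most $-2\varepsilon$ under every invariant probability on the compact set $\mathcal X\setminus\N^d$. Limits of occupation measures are invariant. It follows that, for some $T_0$, we have $\sum_{t<T_0}P^t\mathfrak d<-\varepsilon T_0$ on that set. By continuity this also holds at all but finitely many finite states. So $\E_x|X_{T_0}|\le|x|-\varepsilon T_0$ outside a finite set, and iteration gives the same bound for multiples of $T_0$.

Since the increments are bounded, for small $\eta$ we obtain $\E_xe^{\eta|X_{T_0}|}\le(1-c)e^{\eta|x|}+C$. This gives positive recurrence and the exponential moment. It also gives $\E_xe^{\eta|X_T|}\le e^{\eta|x|}+C$ for all multiples $T$ of $T_0$, and Jensen's inequality yields the remaining bound.

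Conversely, if $\pi$ exists, then \eqref{flow} with $A=\emptyset$ gives $\bar\jmath=(\mu-\lambda)/\alpha_0$. A nonempty set $A$ of orbits receives jobs at rate at least $\lambda(A)$. It loses them at rate less than $\bar\jmath\,\alpha(A)$, because $\pi(0)>0$. This is \eqref{st}.\qed

\section{Proofs of Lemmas \ref{kkt} and \ref{gen}}\label{appB}
\begin{proof}[Proof of Lemma \ref{kkt}]
As a function of $\log w$, $H$ is strictly convex and coercive, since it contains the terms $\lambda_iw_i$ and $g\ge g_J$. So the maximizer exists, is unique, and satisfies $H=0$. Take $w_1=1+\varepsilon$, and $w_j=1/g_\emptyset(w)$ for all $j\in J$. Then all the $g_F$ are equal, and
\[
H=\varepsilon\,\frac{\lambda\lambda_1-(\mu-\lambda)\alpha_1}{\lambda+\alpha_1}+O(\varepsilon^2).
\]
This is negative for small $\varepsilon>0$, by \eqref{st}. Hence $z>1$ and Slater's condition holds. At the maximizer, $H$ therefore has a subgradient $(v,0,\dots,0)$ in $\log w$, with $v>0$.

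A subgradient of a maximum is a convex combination of the gradients of the active terms. For the terms $\lambda_Sw_S$ this gives the splittings $\lambda_{S,j}$. For $g$ it gives probability weights $c_F$ on the maximizing sets $F$. Since $g_F$ is a weighted mean, these sets are characterized by $\{j:w_j<G\}\subseteq F\subseteq\{j:w_j\le G\}$. Put
\[
\iota=\sum_F\frac{\mu c_F}{\lambda+\alpha_1+\alpha(F)},\qquad\iota s_j=\sum_{F\ni j}\frac{\mu c_F}{\lambda+\alpha_1+\alpha(F)} .
\]
The second identity in \eqref{kk} is immediate, and the other two are the coordinates of the subgradient equation. Since $\lambda_j^*\ge\lambda_j>0$, we get $s_j>0$, and hence $w_j\le G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gen}]
The weak inequalities follow from \eqref{kk} and $\lambda^\circ(A)\le\sum_{j\in A}\lambda_j^*$. There are finitely many possibilities for $D$, $A$ and the sets $S^\circ$, so we may fix them.

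Equality in \eqref{R2} means $\lambda^\circ(A)\alpha(B)=\lambda^\circ(B)\alpha(A)$. This is a nontrivial linear equation in the retrial rates.

Suppose that equality holds in \eqref{R1}, and put $r=\lambda^\circ(A)/\alpha(A)$. Then $\iota=rG^2$, and \eqref{iota} gives
\[
G^2=\frac{\mu}{r\bar\alpha+\lambda^\circ(D)},\qquad w_B^2=\frac{rG^2\alpha(B)}{\lambda^\circ(B)} .
\]
So $G$ and all $w_j$, $j\in J$, are multiples of $\sqrt\mu$, with coefficients that do not depend on $\mu$. The equations $g_E(w)=1/G$ and $H(w)=0$ become
\[
\alpha_1/z=c'/\sqrt\mu-\lambda,\qquad\lambda_1z=\lambda+\mu-c''\sqrt\mu,
\]
with $c',c''$ independent of $\mu$. Their product is a nontrivial cubic equation for $\sqrt\mu$. Given the other rates, only finitely many values of $\mu$ are possible.
\end{proof}

\section{Proof of Lemma \ref{mom}}\label{appC}
Fix $1<\theta<2$, and put
\[
\omega_0=1,\qquad\omega_1=\zeta^{\theta/2},\qquad\omega_j=\max\{1,w_j\}^\theta\quad(j\in J).
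\]
By \eqref{smart}, we can take $\theta$ close to $2$ and $\varepsilon>0$ small so that $w_j^{1+\varepsilon}\le\omega_j$ for $j\in J$ and
\[
z^{1+\varepsilon}\prod_{j\in S\setminus\{1\}}\frac{w_j^{1+\varepsilon}}{\omega_j}\le\omega_1\qquad(S\in\mathcal S_1).
\]
Then $(w^x)^{1+\varepsilon}\le\omega^x$ on $\Delta$. By H\"older's inequality and Lemma \ref{drift}, it suffices to prove that $\sum_x\pi(x)\omega^x<\infty$. Recall that $\lambda_1^*=\lambda_1$ and $s_1=1$. By \eqref{kk} and the definition of $\zeta$:
\begin{enumerate}
\item[(a)] $\lambda_i^*\omega_i<\iota s_i\alpha_i$ whenever $\omega_i>1$;
\item[(b)] $\omega_j=\max_{i\in S}\omega_i$ for $j\in S^\circ$;
\item[(c)] $\omega_j=\max_i\omega_i$ for $j\in D$.
\end{enumerate}

We work on the space $\mathcal X$ of Appendix \ref{appA} and attach a multiplier to each step. It is $1/\omega_i$ for a departure from orbit $i$, $\omega_i$ for an arrival to orbit $i$, and $1$ for a null step. There is one exception: on $\mathcal X_A$, an arrival of a stream $S\subseteq A$ has multiplier $\max_S\omega$. Let $m_T(x)$ be the expected product of the first $T$ multipliers. For finite $x$ we have $m_T(x)=\E_x\omega^{X_T-x}$.

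For fixed $T$, we have $m_T(x')\le m_T(x)$ for all $x'$ in a neighbourhood of $x$. Indeed, if $x\in\mathcal X_A$, the two chains can be coupled for $T$ steps so that they agree outside $A$, and no multiplier from $x'$ exceeds the corresponding one from $x$.

\textit{Step 1: a contraction on each face.} Fix $A$ with $\max_A\omega>1$. For $G'\geq1$, put $\omega_i'=\omega_i$ if $i\in A$ and $\omega'_i=\min\{\omega_i,G'\}$ otherwise. Choose $G'$ so that
\begin{equation}\label{Gp}
\sum_{i=0}^d\alpha_i\Big(\frac1{\omega_i'}-\frac1{G'}\Big)=0 .
\end{equation}
Such a $G'>1$ exists, because the left side is continuous, negative at $G'=1$, and positive for large $G'$. Also $G'\le\max\omega$. Let $m'_T$ be defined like $m_T$, with $\omega'$ in place of $\omega$.

Let $x\in\mathcal X_A$. The terms of \eqref{Gp} with $i\notin A$ are nonnegative. So the departures and the null step together contribute at most $\mu/G'$ to $m_1'(x)$.

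The multiplier of a stream $S$ is at most $\omega_j'$ for every $j\in S^\circ$. If $S\subseteq A$, this is (b). Otherwise the job joins some $i\notin A$, and $\omega'_i\le\min\{\omega_j,G'\}\le\omega_j'$.

Put $r_i=1-1/\omega_i'\ge0$ and $r=1-1/G'$. Using (a), then \eqref{kk}, then \eqref{Gp}, we obtain
\[
m_1'(x)-1\le\sum_{i=1}^d\lambda_i^*\omega_i'r_i-\mu r<\iota\sum_{i=0}^ds_i\alpha_i(r_i-r)=-\iota\sum_{i\in D}(1-s_i)\alpha_i(r_i-r)\le0 .
\]
The last inequality holds because (c) gives $\omega_i'\ge G'$ for $i\in D$. The bound does not depend on $x$. Hence $m_1'\le\varrho_A<1$ on $\mathcal X_A$.

\textit{Step 2: induction over the faces.} We claim that $\sup_{\mathcal X_A}m_T\to0$ exponentially fast whenever $\max_A\omega>1$. We use downward induction on $A$. By the induction hypothesis, choose $T$ so that $m_T\le\frac12$ on every $\mathcal X_{A'}$ with $A'\supsetneq A$. By compactness and the neighbourhood property, $m_T\le\frac12$ on $\mathcal X_A$ outside a finite set $F_0$.

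Since $\omega'=\omega$ on $A$, the two products of multipliers along a path in $\mathcal X_A$ have a ratio that depends only on its endpoints. So the paths of length $jT$ from a point of $F_0$ to $F_0$ have total weight at most $C\varrho_A^{jT}$. Split a path of length $nT$ at its first and last visits to $F_0$ at multiples of $T$. This gives
\[
m_{nT}(x)\le C(n+1)^2\max\{\tfrac12,\varrho_A^T\}^n\qquad(x\in\mathcal X_A),
\]
which proves the claim.

\textit{Step 3.} Choose $T$ so that $m_T\le\frac12$ on the compact set of states having $x_i=\infty$ for some $i$ with $\omega_i>1$. The same bound holds on a neighbourhood of this set, and $\omega^x$ is bounded outside that neighbourhood. Therefore $\E_x\omega^{X_T}\le\frac12\omega^x+C$ for all finite $x$. It follows that $\sum_x\pi(x)\omega^x<\infty$.\qed

\section{Proof of Lemma \ref{ret}}\label{appD}
In the free chain, $y_D$ is itself a chain of the type treated in Lemma \ref{drift}. Its arrival probabilities are $G\lambda_S$ for $S^\circ\subseteq D$, with routing sets $S^\circ$, and $\mu$ and $\alpha_0$ are replaced by $\mu/G$ and $\bar\alpha$. By \eqref{iota}, condition \eqref{st} for this chain is exactly \eqref{R1}. So, for multiples $T$ of $T_0$, the quantity
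\[
\delta_T=\E|y_D(T)|-|y_D(0)|
\]
is bounded above uniformly in $T$ and in the initial state. It is at most $-\varepsilon T$ when $|y_D(0)|$ is large. If $D=\emptyset$, then $\delta_T=0$.

Let $\gamma$ be the vector obtained from $y_E$ by subtracting the mean of each pool, and let $\|\cdot\|$ be the Euclidean norm. Take a unit vector $\hat\gamma$ with zero sum on each pool, and put $A_{B,s}=\{j\in B:\hat\gamma_j>s\}$. By \eqref{iota} and \eqref{R2},
\[
\begin{aligned}
&\sum_{S^\circ\subseteq E}\lambda_Sw_S\min_{S^\circ}\hat\gamma-\iota\sum_{j\in E}\frac{\alpha_j\hat\gamma_j}{w_j}\\
&\qquad=\sum_B\int_{\min_B\hat\gamma}^{\max_B\hat\gamma}\Big(w_B\lambda^\circ(A_{B,s})-\frac{\iota\,\alpha(A_{B,s})}{w_B}\Big)ds\le-\varepsilon_1,
\end{aligned}
\]
with $\varepsilon_1>0$ independent of $\hat\gamma$.

Fix $T$, let $\|\gamma(0)\|$ be large, and take $\hat\gamma=\gamma(0)/\|\gamma(0)\|$. During $T$ steps, a job with $S^\circ\subseteq E$ joins an orbit $j$ with $\hat\gamma_j\le\min_{S^\circ}\hat\gamma+O(T/\|\gamma(0)\|)$. By \eqref{inc},
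\[
\sum_{t<T}\big(\E\,\iota(y_D(t))-\iota\big)=\frac{G\delta_T}{\bar\alpha}.
\]
A Taylor expansion of the norm now gives
\[
\E\|\gamma(T)\|-\|\gamma(0)\|\le-\varepsilon_1T+C_1|\delta_T|+O\big(T^2/\|\gamma(0)\|\big),
\]
where $C_1$ does not depend on $T$.

Put $V=\|\gamma\|+C_2|y_D|$ with $C_2=C_1+2/\varepsilon$. The quantity $C_1|\delta_T|+C_2\delta_T$ is bounded above uniformly in $T$. So we can fix $T$ such that $V$ has $T$-step drift at most $-1$ whenever $\|\gamma\|$ exceeds some constant. If $\|\gamma\|$ is below that constant and $|y_D|$ is large, the drift is at most $T-C_2\varepsilon T\le-1$. The increments of $V$ are bounded. Hence, for small $\eta$ and some $V_0$,
\begin{equation}\label{geo}
\E e^{\eta V(T)}\le(1-c)\,e^{\eta V(0)}\qquad\text{whenever }V(0)>V_0 .
\end{equation}

The twisted chain also satisfies \eqref{geo}, with the expectation restricted to survival. To see this, couple it with the free chain until the first bad state. On the event that a bad state occurs before time $T$, the final values of $V$ differ by at most $CT$, and the twisted chain survives with conditional probability at most $\varrho$. It suffices to take $\eta$ so small that $\varrho e^{C\eta T}\le1$.

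From a state with $V\le V_0$, the free chain reaches $\mathcal L$ in a bounded time with probability bounded below. It can empty $D$ by departures and level the pools by dedicated arrivals. The twisted chain either can follow the same path, or meets a bad state on it and is killed with probability at least $1-\varrho$.

By \eqref{geo}, the times between such attempts have uniformly exponential tails, and the number of attempts is dominated by a geometric variable. Hence $\Pp_y(\tau>t)\le Ce^{\eta V(y)-ct}$. Finally, $V(y)\le C|y|$, and $V=0$ on $\mathcal L$.\qed

\end{document}
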